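# A Trace Formula for the Quantum Jumps of Random Lindblad Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** To leading order in the Hilbert space dimension $N$, the trace of a random Lindblad propagator sees only the evolution without quantum jumps. We ask what the jumps contribute. For a fixed number of complex Ginibre jump operators at fixed coupling, with or without a GUE Hamiltonian, we prove that their mean contribution has a large $N$ limit, given by an infinite product with exponents $\varphi(d)/d$, where $\varphi$ is Euler's totient. For one jump operator and no Hamiltonian, this limit tends to $1/2$ at long times. With the Hamiltonian, it contains an infinite sequence of decay rates, all strictly slower than the rate of the leading term. The slowest nonzero one, $\Delta$, takes over at finite $N$: from times of order $\log N$ up to a small power of $N$, the mean trace is $1+(\tfrac12+o(1))e^{-\Delta t}$. At diverging times $t=N^{o(1)}$ the jump contribution has Gaussian fluctuations. Both the amplitude $1/2$ and the variance agree with those produced by the edge of a real Ginibre matrix.

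## 1. Introduction

The spectral form factor of a closed chaotic system has two parts. The larger one reflects the density of states and depends on the model. The smaller one, the ramp, is universal and dominates at late times. Semiclassically, it arises from pairing a periodic orbit with its own translates in time [1].

For open systems, Can [2] introduced the dissipative form factor, the averaged trace of the Lindblad propagator, and computed its leading order for random generators. For Ginibre jump operators, he showed that the recycling term of the generator can be deleted at this order, and he suggested that universal behavior should be sought in the corrections.

The truncated evolution loses probability and has no steady state. The deleted terms must therefore matter eventually, since they supply the eigenvalue zero. How do they build up the steady state, and at what rate do they relax? In this paper we sum them exactly. They turn out to count necklaces of quantum jumps, and with a Hamiltonian they relax more slowly than the term that was kept.

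*The ensembles.* Fix an integer $m\ge1$ and $\gamma>0$. Let $L_1,\dots,L_m$ be independent $N\times N$ complex Ginibre matrices with entries of variance $1/N$. The Hamiltonian $H$ is either zero (the *pure dissipator*) or an independent GUE matrix with entries of variance $1/N$ (the *full Lindbladian*). Put $M=\sum_aL_a^\dagger L_a$ and $B=iH+\gamma M$. The generator is

$$\mathcal L=\tilde{\mathcal L}+\mathcal J,\qquad \tilde{\mathcal L}\rho=-B\rho-\rho B^\dagger,\qquad \mathcal J\rho=2\gamma\sum_aL_a\rho L_a^\dagger .$$

Here $\tilde{\mathcal L}$ is the non-crossing truncation of [2] and $\mathcal J$ is the recycling term. We write $\overline{\rm tr}=N^{-1}{\rm tr}$ on $N\times N$ matrices, $\|\cdot\|$ for the operator norm and $\|\cdot\|_d$ for Schatten norms. Constants may depend on $m$ and $\gamma$.

### 1.1 Basic Definitions and Main Results

Let $K_t=e^{t\mathcal L}$, and let $F(t)=N^{-2}\,\mathbb E\,{\rm tr}K_t$ be the dissipative form factor.

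**Definition 1 (Recycling Excess).** The error of the non-crossing truncation is
$$R_N(t)=\mathbb E\,{\rm tr}\big(e^{t\mathcal L}-e^{t\tilde{\mathcal L}}\big)=N^2F(t)-\mathbb E\,|{\rm tr}\,e^{-tB}|^2 .$$

A jump-free flight of duration $s$, followed by a jump, has Kraus operator $A_{a,s}=\sqrt{2\gamma}\,L_ae^{-sB}$. By asymptotic freeness and invariance under phases of the $L_a$, we have in probability
$$\overline{\rm tr}\,A_{a,s}^\dagger A_{a',s'}\longrightarrow\delta_{aa'}\,w(s,s').\tag{1}$$
The bounded kernel $w$ is given explicitly in (5) and (9) below.

**Definition 2 (Cycle Weights).** For $d\ge1$, set
$$w_d(t)=m\int_{s_1+\dots+s_d=t}w(s_1,s_2)\,w(s_2,s_3)\cdots w(s_d,s_1),\qquad \tau_d(z)=\int_0^\infty e^{-zt}w_d(t)\,dt .$$
The first integral is over $s_j\ge0$ with measure $ds_1\cdots ds_{d-1}$. Thus $w_1(t)=m\,w(t,t)$ is the density of the waiting time between jumps.

**Proposition 1 (Trace Formula).** *For both ensembles and every fixed $t>0$,*
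$$\lim_{N\to\infty}R_N(t)=R(t):=\sum_{d\ge1}\frac{\varphi(d)}{d}\sum_{j\ge1}\frac tj\,w_d^{*j}(t),\tag{2}$$
*where $*$ denotes convolution. Equivalently, for large ${\rm Re}\,z$,*
$$\exp\Big(-\int_0^\infty e^{-zt}R(t)\,\frac{dt}{t}\Big)=\prod_{d\ge1}\big(1-\tau_d(z)\big)^{\varphi(d)/d}.\tag{3}$$

The factor $d=1$ describes a classical renewal process. The others describe interference between flights of different durations. Without a Hamiltonian, the classical factor dominates.

**Proposition 2 (Pure Dissipators).** *Let $H=0$, and let $\mathsf x_t$ be the walk on $\mathbb Z$ that starts at $0$, steps up at rate $2m\gamma$ and steps down at rate $2\gamma$. As $t\to\infty$,*
$$R(t)=\mathbb P(\mathsf x_t>0)+O\big(t^{-1}e^{-2\gamma(\sqrt m-1)^2t}\big).$$
*In particular $R(t)\to1$ for $m\ge2$, while for $m=1$*
$$R(t)=\tfrac12\big(1-e^{-4\gamma t}I_0(4\gamma t)\big)+O(t^{-1})\longrightarrow\tfrac12 .$$

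So in the gapless case, when $N\to\infty$ first, the jumps supply only half of the steady state's contribution to the trace.

The remaining results concern the full Lindbladian. Define $g_*>0$ and $\delta$ by
$$g_*^2\Big(1+\frac{m\gamma^2}{(1+\gamma g_*)^2}\Big)=1,\qquad \delta=\frac{m\gamma}{(1+\gamma g_*)^2}.$$
This $\delta$ is the gap of the limiting non-Hermitian Hamiltonian [3], and $2\delta$ is the leading-order decay rate found in [2].

**Proposition 3 (A Sequence of Slower Rates).** *For the full Lindbladian and each $d\ge1$, the equation $\tau_d(-\Delta_d)=1$ has exactly one real solution $\Delta_d<2\delta$, and*
$$0=\Delta_1<\Delta_2<\Delta_3<\dots<2\delta .$$
*The Laplace transform of $R$ extends meromorphically to ${\rm Re}\,z>-\sup_d\Delta_d$. Its real poles there are exactly the points $-\Delta_d$. They are simple, with residues $\varphi(d)/d$.*

An isolated eigenvalue of $\mathcal L$ would contribute an integer residue. Here the residues are $1,\frac12,\frac23,\frac12,\frac45,\dots$. Write $\Delta=\Delta_2$. Since $\Delta<2\delta$, the correction should eventually overtake the leading term. To prove this we must let $t$ grow with $N$.

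**Proposition 4 (Late-Time Form Factor).** *For the full Lindbladian there are $c,\eta>0$ such that, uniformly for $1\le t\le N^c$,*
$$R_N(t)=1+e^{-\Delta t}\Big[\tfrac12+O(e^{-\eta t})+O(N^{-c})\Big].$$
*Consequently, for any fixed $\epsilon>0$, as $N\to\infty$,*
$$N^2F(t)=1+\big(\tfrac12+o(1)\big)e^{-\Delta t}\qquad\text{uniformly for}\quad \frac{(2+\epsilon)\log N}{2\delta-\Delta}\le t\le N^c.\tag{4}$$

The amplitude $1/2$ depends on neither $\gamma$ nor $m$. The proposition also gives $F(t)>N^{-2}$ for $t_0\le t\le N^c$, with $t_0$ a constant and $N$ large. In this range it proves the numerical observation of [2] that the form factor stays above its final value.

Individual samples behave differently. Since $\tau_2(-\Delta)=1$, the function
$$\mathsf p(s,s')=m\,e^{\Delta(s+s')}|w(s,s')|^2$$
is a symmetric probability density on $\mathbb R_+^2$. Let $\bar s$ and $v$ be the means of $s$ and $(s-s')^2$ under $\mathsf p$, and put $\varrho=2\bar s/v$.

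**Proposition 5 (Fluctuations).** *For the full Lindbladian, let $N\to\infty$ and $t\to\infty$ with $t=N^{o(1)}$. Then, in distribution,*
$$\frac{e^{\Delta t}\big({\rm tr}K_t-1-|{\rm tr}\,e^{-tB}|^2\big)}{(\varrho t/4\pi)^{1/4}}\longrightarrow\mathcal N(0,1).$$
*If $t$ also lies in the range (4), the term $|{\rm tr}\,e^{-tB}|^2$ can be omitted.*

In that range, ${\rm tr}K_t-1$ is therefore not self-averaging, and it is negative with probability tending to $1/2$.

### 1.2 Discussion and Background

The constants in Propositions 4 and 5 have a simple interpretation. For a real Ginibre matrix $G$ normalized to the unit disk, the traces ${\rm tr}\,G^k$ converge to independent Gaussians with mean $1_{k\text{ even}}$ and variance $k$ (see [4]). Inserted in $e^{-\varrho t}\,{\rm tr}(e^{\varrho tG}-1)$, these give mean and variance
$$e^{-\varrho t}(\cosh\varrho t-1)\to\tfrac12,\qquad \varrho t\,e^{-2\varrho t}I_1(2\varrho t)\sim\sqrt{\varrho t/4\pi}.$$
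Thus the late-time trace behaves like that of a real Ginibre disk of radius $\varrho$ with rightmost point $-\Delta$. The real class appears because $\mathcal L$ preserves Hermiticity.

A by-product of the proofs is that the spectral gap converges in probability to $\Delta$. The leading-order form factor of [2] is unaffected. However, the identification of $2\delta$ with the gap, argued heuristically there, fails for every $\gamma>0$.

*Random generators.* Spectra of random Lindbladians were studied in [2,5–7]; see [8] for a review. Real Ginibre matrices enter the model for full-rank generators in [5]. Recent work describes the spectral boundary of pure dissipators of fixed rank [9] and the statistics of their slowest modes [10]. To our knowledge, neither the term (2) nor the law (4) has been obtained before.

*Form factors.* The closest work is that of Yoshimura and Sá [11]. They compute the dissipative form factor of Haar random Floquet circuits at fixed discrete time and infinite local dimension, by summing over cyclic pairings. That such pairings dominate at fixed length is part of second-order freeness [12], and we use the same mechanism. In [11], every nontrivial rotation receives the weight of a rotation of maximal order. For us the dependence on the order is essential. It produces the totient, as in Pólya's enumeration of necklaces, and the half-turn alone gives the decaying term in (4).

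*Methods.* Using long Haar words to bound the spectrum of a channel goes back to Hastings [13]. Centering such words was developed by Bordenave and Collins [14], and determinants outside the spectrum are used in [4]. The specific tools needed here are a uniform estimate for products of superoperators (Lemma 1) and an identity that removes the steady state exactly at finite $N$ (Lemma 4).

## 2. Necklaces of Quantum Jumps

A superoperator $(\Psi\rho)_{ij}=\sum\Psi_{ijkl}\rho_{kl}$ has normalized Choi matrix $\omega_{(i,k),(j,l)}=\Psi_{ijkl}/N$. Let $|A\rangle$ be the vector with entries $A_{ik}/\sqrt N$, so that $\langle A|A'\rangle=\overline{\rm tr}\,A^\dagger A'$. The maps $\rho\mapsto A\rho A'^\dagger$ and $\rho\mapsto\overline{\rm tr}(A'^T\rho)A$ have Choi matrices
$$|A\rangle\langle A'|\qquad\text{and}\qquad N^{-2}A\otimes A'.$$
When $\|A\|,\|A'\|\le1$, we call these *atoms* of the first and second kind. Let $\|\omega\|_*$ be the least value of $\sum|c_j|$ over all expansions of $\omega$ in atoms with coefficients $c_j$.

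**Lemma 1.** *Let $U$ be a Haar unitary and $\mathcal U\rho=U\rho U^\dagger$. Let $\Psi_1,\dots,\Psi_n$ be deterministic, with Choi matrices satisfying*
$$\|\omega_p\|_2\le1,\qquad|{\rm tr}\,\omega_p|\le1,\qquad\|\omega_p\|_*\le\kappa,$$
*where $\kappa\ge1$ and $16\kappa^4n^2\le N$. For $\sigma\in S_n$, let $Z(\sigma)$ be the product of ${\rm tr}(\omega_p\omega_{\sigma(p)}\cdots)$ over the cycles of $\sigma$.*

*(a) For $\chi\in S_n$ with centralizer $C(\chi)$,*
$$\Big|\,\mathbb E\prod_{\text{cycles of }\chi}{\rm tr}\big(\cdots\mathcal U\Psi_{\chi(p)}\,\mathcal U\Psi_p\big)-\sum_{\sigma\in C(\chi)}Z(\sigma)\Big|\le\frac{4\kappa^4n^2}{N}\,|C(\chi)| .$$

*(b) $\mathbb E\,\|(\mathcal U\Psi_1)^n\|_2^2\le4n^2N^2$.*

The proof is in Appendix A. To use the lemma, we replace every $L_a$ by $UL_a$, with one independent Haar unitary $U$. This preserves the ensemble, leaves $B$ unchanged and turns $\mathcal J$ into $\mathcal U\mathcal J$.

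*Proof of Proposition 1.* Expand $e^{t\mathcal L}$ in powers of $\mathcal J$. Under the trace, the first and last flights merge into one, which is weighted by its length. With $n$ jumps, cyclic symmetry replaces this weight by $t/n$. Hence
$${\rm tr}\big(e^{t\mathcal L}-e^{t\tilde{\mathcal L}}\big)=\sum_{n\ge1}\frac tn\sum_{a_1,\dots,a_n}\int_{s_1+\dots+s_n=t}\big|{\rm tr}(UA_n\cdots UA_1)\big|^2,$$
where $A_p=A_{a_p,s_p}$. Since $\|e^{-sB}\|\le1$, we have $\|A_p\|^2\le\lambda:=2\gamma\max_a\|L_a\|^2$.

The centralizer of an $n$-cycle consists of its $n$ rotations. Lemma 1(a), with $\omega_p=|A_p\rangle\langle A_p|/\lambda$, gives
$$\mathbb E_U\big|{\rm tr}(UA_n\cdots UA_1)\big|^2=\sum_{k\in\mathbb Z_n}\prod_p\langle A_p|A_{p+k}\rangle+O(n^6\lambda^n/N).$$
For $16n^2>N$ this holds as well, by the trivial bounds $N^2\lambda^n$ and $n\lambda^n$ on the two terms.

The weights at order $n$ have total mass $(mt)^n/n!$. So the main terms sum to $O(e^{C\lambda})$ in absolute value and the errors to $O(e^{C\lambda}/N)$, where $C=C(t)$. By Gaussian concentration, $e^{C\lambda}$ has bounded second moment as $N\to\infty$. We may therefore pass to the limit term by term using (1).

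For each $d\mid n$ there are $\varphi(d)$ rotations of order $d$. Each has $j=n/d$ cycles of length $d$ and contributes $w_d^{*j}(t)$. This gives (2), and the Laplace transform gives (3). ∎

As a check, take $H=0$ and $m=\gamma=1$. Formula (2) gives $R(t)=2t-4t^2+8t^3+\cdots$. Direct Wick contraction gives:

| $k$ | $\mathbb E\,{\rm tr}\,\mathcal L^k$ | $\mathbb E\,{\rm tr}\,\tilde{\mathcal L}^k$ | difference$/k!$ |
|---|---|---|---|
| 1 | $-2(N^2-1)$ | $-2N^2$ | $2$ |
| 2 | $6(N^2-1)$ | $6N^2+2$ | $-4$ |
| 3 | $-22(N^2-1)$ | $-22N^2-26$ | $8$ |

Appendix B of [2] has $22+8/N^2$ in place of the first $22$. We do not find the extra term.

## 3. Pure Dissipators

We prove Proposition 2. Rescale time so that $\gamma=1$, and put $\xi=(\sqrt m-1)^2$. The limiting law $\mu$ of $M$ is Marčenko–Pastur. As also noted in [9], $d\nu=x\,d\mu/m$ is the semicircle law of mean $m+1$ and variance $m$, whose left edge is $\xi$. Thus
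$$w(s,s')=2\int e^{-(s+s')x}\,d\nu(x).\tag{5}$$

*The trivial rotation.* The quadratic equation for the Stieltjes transform of $\nu$ reads
$$(z+2m+2)\,\tau_1=2m+2\tau_1^2 .$$
Conditioning on the first step gives the same equation for the Laplace transform of the first passage time of $\mathsf x_t$ to $1$. Both solutions vanish as $z\to+\infty$, so they agree. Hence $w_1^{*j}$ is the first passage density to $j$, which equals $(j/t)\,\mathbb P(\mathsf x_t=j)$ by the hitting time theorem [15]. The term $d=1$ of (2) is therefore $\mathbb P(\mathsf x_t>0)$.

*Nontrivial rotations.* The kernel $\tilde w=e^{\xi(s+s')}w$ satisfies $0<\tilde w\le C(1+s+s')^{-3/2}$. Moreover,
$$q^2:=m\|\tilde w\|_2^2=4m\iint\frac{d\nu(x)\,d\nu(y)}{(x+y-2\xi)^2}$$
is independent of $m$ by scaling. At $m=1$ it equals $\iint4xy(x+y)^{-2}\,d\mu\,d\mu<1$.

A rotation by $k$ of order $d\ge2$ on $n$ flights contributes
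$$e^{-2\xi t}\,m^{n/d}\int_{s_1+\dots+s_n=t}\prod_p\tilde w(s_p,s_{p+k}).$$
Some $s_p$ is at least $t/n$. Take it as the dependent variable, and bound each of the two factors containing it by $f(s)=C(1+t/n+s)^{-3/2}$, where $s$ is the other argument. Integrate the remaining variables over $\mathbb R_+$.

The cycle containing $p$ gives at most $\|f\|_2^2\|\tilde w\|_2^{d-2}$, and every other cycle at most $\|\tilde w\|_2^d$. Since $\|f\|_2^2\le Cn^2/t^2$ and $m^{n/d}\le m^{n/2}$, the contribution is at most $Cn^3q^nt^{-2}e^{-2\xi t}$. Multiplying by $t/n$ and summing over $k$ and $n$ gives the stated error.

For $m=1$ the walk is symmetric and $\mathbb P(\mathsf x_t=0)=e^{-4t}I_0(4t)$, which gives the last formula. ∎

## 4. Decay Rates of the Full Lindbladian

### 4.1 The Overlap Kernel

In the limit, $H$ and $M$ become a semicircular variable and a free Poisson variable of rate $m$, free from each other. We use their standard realization [16] on the full Fock space, with vacuum $\Omega$ and creation operators satisfying $\ell_i^*\ell_j=\delta_{ij}$:
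$$\mathsf M=(\sqrt m+\ell_2)(\sqrt m+\ell_2^*),\qquad b=i(\ell_1+\ell_1^*)+\gamma\mathsf M .$$
Then $w(s,s')=\frac{2\gamma}m\langle e^{-sb}\Omega,\mathsf Me^{-s'b}\Omega\rangle$. For complex $g$, put
$$\zeta(g)=\frac1g-g-\frac{m\gamma}{1+\gamma g},\qquad \alpha(g)=\Big(ig,\ \frac{\sqrt m\,\gamma g}{1+\gamma g}\Big).$$
Multiplying out verifies the factorization
$$\zeta(g)+b=(1+\alpha_1\ell_1^*+\alpha_2\ell_2^*)\,(g^{-1}+\gamma\ell_2\ell_2^*)\,(1+\alpha_1\ell_1+\alpha_2\ell_2).\tag{6}$$
If $g\ne0$ and $|\alpha(g)|<1$, all three factors are invertible. The vector
$$\psi_g:=(\zeta(g)+b)^{-1}\Omega=g(1+\alpha_1\ell_1+\alpha_2\ell_2)^{-1}\Omega$$
then satisfies
$$\ell_j^*\psi_g=-\alpha_j\psi_g,\qquad\langle\psi_g,\psi_{g'}\rangle=\frac{\bar gg'}{1-\langle\alpha(g),\alpha(g')\rangle}.\tag{7}$$

**Lemma 2.** *The spectrum of $b$ lies in the half-plane ${\rm Re}\,z\ge\delta$.*

*Proof.* Let $D=\{g:|\alpha(g)|<1\}$. We have $|\alpha(g)|\ge|\alpha(|g|)|$, and the right side increases with $|g|$, so $|g|\le g_*$ on $\bar D$. Also
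$${\rm Re}\,\zeta(g)=\frac{{\rm Re}\,g}{|g|^2}\big(1-|\alpha(g)|^2\big)-\frac{m\gamma}{|1+\gamma g|^2}.\tag{8}$$
Thus ${\rm Re}\,\zeta\le-\delta$ on $\partial D$. As a map to the Riemann sphere, $\zeta$ is open on $D$, continuous on $\bar D$, and sends $0$ to $\infty$. So $\zeta(D)$ meets the half-plane ${\rm Re}\,\zeta>-\delta$ in a nonempty set that is both open and closed, and hence contains it. Now apply (6). ∎

It follows that $\|e^{-sb}\|=O(e^{-\delta's})$ for every $\delta'<\delta$, so each $\tau_d$ is analytic for ${\rm Re}\,z>-2\delta$. Let $g,g'\in D$, and suppose $\zeta=\zeta(g)$ and $\zeta'=\zeta(g')$ have real parts above $-\delta$. Then (7) gives
$$\hat w(\zeta,\zeta'):=\iint e^{-\bar\zeta s-\zeta's'}w(s,s')\,ds\,ds'=\frac{2\gamma}{(1+\gamma\bar g)(1+\gamma g')}\cdot\frac{\bar gg'}{1-\langle\alpha(g),\alpha(g')\rangle}.\tag{9}$$

Next we show that the classical factor in (3) has no slow modes other than the steady state. Let $S(t)=\|e^{-tb}\Omega\|^2$ be the probability of no jump up to time $t$, and $\hat S$ its Laplace transform. Since $w_1=-S'$, we have $1-\tau_1(z)=z\hat S(z)$.

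**Lemma 3.** *$\hat S$ has no zeros in ${\rm Re}\,z>-2\delta$.*

*Proof.* Let $\mathcal V$ be the closed span of the vectors $b^n\Omega$, which is also the closed span of the $\psi_g$ with $g$ small. By (7) it is invariant under $T=i\ell_1^*$ and $T'=\ell_2^*$, and $T\psi_g=g\psi_g$. Restrict both operators to $\mathcal V$. There
$$(1+\gamma T)T'=-\sqrt m\,\gamma T,\qquad(1+\gamma T)(\sqrt m+T')=\sqrt m .$$
The first identity and $\|Tf\|^2+\|T'f\|^2\le\|f\|^2$ give
$$\|T\|^2\Big(1+\frac{m\gamma^2}{(1+\gamma\|T\|)^2}\Big)\le1,$$
so $\|T\|\le g_*$. The second identity then gives
$$\gamma\langle f,\mathsf Mf\rangle=\gamma\|(\sqrt m+T')f\|^2\ge\delta\|f\|^2\qquad(f\in\mathcal V).$$
Taking $f=e^{-tb}\Omega$ yields $S'\le-2\delta S$. For $x>-2\delta$, the function $e^{-xt}S(t)$ is thus positive, integrable and strictly decreasing. Its integral is positive, and so is its sine transform at every positive frequency. Hence $\hat S(x+iy)\ne0$. ∎

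### 4.2 Proof of Proposition 3

Let $W_z$ be the operator on $L^2(\{1,\dots,m\}\times\mathbb R_+)$ with kernel $\delta_{aa'}e^{-z(s+s')/2}w(s,s')$. Then $\tau_d(z)={\rm tr}\,W_z^d$. For real $x>-2\delta$, $W_x$ is positive and trace class. Therefore
$$\tau_d(x)=\|W_x\|_d^d,\qquad|\tau_d(x+iy)|\le\tau_d(x),\qquad\tau_d'(x)=-d\,{\rm tr}(sW_x^d)<0,$$
and $\tau_d(+\infty)=0$. We claim that $\tau_d(x)\to\infty$ as $x\downarrow-2\delta$.

By (8), $\zeta(g_*)=-\delta$, and the definition of $g_*$ gives $\zeta'(g_*)=-2$. So the point $\zeta_u=-\delta+\epsilon(1+iu)$ has a preimage $g_u=g_*-\epsilon(1+iu)/2+O(\epsilon^2)$. Locally uniformly in $u,u'\in\mathbb R$,
$$1-\langle\alpha(g_u),\alpha(g_{u'})\rangle=c_1\epsilon\,(2-iu+iu')+O(\epsilon^2),\qquad c_1>0 .$$
In particular $g_u\in D$ for small $\epsilon>0$.

Take $x=2(\epsilon-\delta)$. After a Fourier transform and a dilation, each of the $m$ blocks of $W_x$ has kernel $\frac\epsilon{2\pi}\hat w(\zeta_u,\zeta_{u'})$. By (9), this converges locally uniformly to $c_2/(2-i(u-u'))$ with $c_2>0$. The limit is translation invariant. Keeping only its diagonal blocks on $n$ disjoint unit intervals, which cannot increase a Schatten norm, gives
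$$\liminf_{x\downarrow-2\delta}\|W_x\|_d\ge c_dn^{1/d},\qquad c_d>0,$$
for every $n$. This proves the claim, and with it the existence and uniqueness of $\Delta_d$.

Since $1-\tau_1=z\hat S$, we have $\Delta_1=0$. The limiting kernel above is not of rank one, so neither is $w$. Hence $\|W_x\|_{d+1}<\|W_x\|_d$, and $\Delta_{d+1}>\Delta_d$.

Finally, by (3) the Laplace transform of $R$ is
$$\sum_d\frac{\varphi(d)}d\,\partial_z\log\big(1-\tau_d(z)\big).$$
If ${\rm Re}\,z\ge x>-\Delta_{d_0}$ and $d\ge d_0$, then $|\tau_d(z)|\le\|W_x\|_{d_0}^d$ with $\|W_x\|_{d_0}<1$. So the tail of the series is analytic there, and the real poles are the distinct simple zeros $-\Delta_d$. ∎

## 5. Late Times at Finite $N$

In this section $\mathcal L=\tilde{\mathcal L}+\mathcal U\mathcal J$, as in Section 2. Let $\mathcal L^0$ be its restriction to traceless matrices, so that ${\rm tr}\,e^{t\mathcal L^0}={\rm tr}K_t-1$.

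### 5.1 Removing the Steady State

We need errors much smaller than $e^{-\Delta t}$, so the eigenvalue zero must be extracted exactly. Let $P\rho=(\overline{\rm tr}\,\rho)\mathbb 1$, and define
$$\hat S_N(z)=\overline{\rm tr}\big[(z-\tilde{\mathcal L})^{-1}\mathbb 1\big],\qquad\beta(z)=\frac1{\hat S_N(z)}-z,\qquad\Psi_z=(\mathcal J-\beta P)(z-\tilde{\mathcal L})^{-1}.$$
Let $\omega_z$ be the Choi matrix of $\Psi_z$. None of these depends on $U$.

**Lemma 4.** *Wherever $z-\tilde{\mathcal L}$ is invertible and $\hat S_N(z)\ne0$, we have ${\rm tr}\,\omega_z=0$ and*
$$\frac{\det(z-\mathcal L^0)}{\det(z-\tilde{\mathcal L})}=\hat S_N(z)\,\det(1-\mathcal U\Psi_z).\tag{10}$$

*Proof.* Trace preservation gives $P\mathcal J=-P\tilde{\mathcal L}$. Hence
$${\rm tr}\,\omega_z=\overline{\rm tr}\,\Psi_z\mathbb 1=1-z\hat S_N-\beta\hat S_N=0 .$$
Since $\mathcal UP=P$, we have $(1-\mathcal U\Psi_z)(z-\tilde{\mathcal L})=z-\mathcal L+\beta P$. The right side acts as $z-\mathcal L^0$ on traceless matrices, and as $z+\beta=1/\hat S_N$ on the one-dimensional quotient. Take determinants. ∎

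### 5.2 Estimates on the Choi Matrix

The following consequence of standard Gaussian estimates is proved in Appendix B.

**Lemma 5.** *For each $0<\delta'<\delta$ there is an event $\mathcal E$, determined by $H$ and the $L_a$, with $\mathbb P(\mathcal E^c)\le Ce^{-N/C}$, on which:*

*(i) $\|H\|,\|L_a\|\le3$;*

*(ii) $\|e^{-sB}\|\le Ce^{-\delta's}$ for all $s\ge0$;*

*(iii) the normalized trace of every word of length $k$ in $H,L_a,L_a^\dagger$ is within $C^kN^{-1/2}$ of its large $N$ limit.*

Choose $\delta'$ with $\Delta_3<2\delta'<2\delta$. Since $e^{\Delta t}w_2(t)$ is a probability density, the only zero of $1-\tau_2$ in ${\rm Re}\,z\ge-\Delta$ is the simple zero $-\Delta$. By the Riemann–Lebesgue lemma and analyticity, the same holds in ${\rm Re}\,z\ge-\Delta-2\eta$ for some $\eta>0$. We also require $\Delta+2\eta<\Delta_3$. For a large constant $\Lambda$, set
$$\mathcal D=\{{\rm Re}\,z\ge-\Delta-2\eta\}\cup\{|z|\ge\Lambda-1\}.$$
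Fix $H$ and the $L_a$ in $\mathcal E$, with $N$ large. All estimates below are uniform on $\mathcal E$.

For $z\in\mathcal D$ we have $(z-\tilde{\mathcal L})^{-1}=\int e^{-zs}e^{s\tilde{\mathcal L}}ds$. In the half-plane we integrate along $\mathbb R_+$, and the integrand is $O(e^{-s/C})$ by (ii). For $|z|\ge\Lambda-1$ we integrate along the ray $zs>0$, and the integrand is $O(e^{-|zs|/2})$ by (i). The Choi matrix of $\mathcal J(z-\tilde{\mathcal L})^{-1}$ is
$$\omega_z^0=\sum_a\int e^{-zs}\,|A_{a,s}\rangle\langle A_{a,\bar s}|\,ds,$$
where the bar here denotes complex conjugation. Thus $\|\omega_z^0\|_*=O(1)$ on $\mathcal D$, and $\|\omega_z^0\|_*=O(1/|z|)$ for large $|z|$.

For real $x$ in the half-plane, $\omega_x^0$ has the same nonzero eigenvalues as the Gram operator $W_x^N$ with kernel $e^{-x(s+s')/2}\langle A_{a,s}|A_{a',s'}\rangle$. Hölder's inequality gives $\|\omega_{x+iy}^0\|_d\le\|W_x^N\|_d$.

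By (iii) and the exponential series, each overlap differs from its limit by $O(e^{C(|s|+|s'|)}N^{-1/2})$, also for complex times. The same holds for $\overline{\rm tr}(e^{-sB}e^{-s'B^\dagger})$. Use this for times below a small multiple of $\log N$, and exponential decay beyond. We obtain $\epsilon_0\in(0,1)$ such that, uniformly on $\mathcal D$,
$$\hat S_N=\hat S+O(N^{-\epsilon_0}),\qquad\|W_x^N-W_x\|_2=O(N^{-\epsilon_0}),\qquad{\rm tr}\,\omega_z^0\omega_{z'}^0=\tau(z,z')+O(N^{-\epsilon_0}).$$
Here $\tau(z,z')$ is the analytically continued Laplace transform of $m|w(s,s')|^2$, so $\tau(z,z)=\tau_2(z)$.

For large $|z|$ we have $z\hat S_N=1+O(1/|z|)$. With Lemma 3, this shows that $\hat S_N$ has no zeros in $\mathcal D$ and that $\beta$ is bounded there. Then $\omega_z-\omega_z^0$ is a bounded multiple of an atom of the second kind, so $\|\omega_z-\omega_z^0\|_2=O(1/N)$. Collecting these bounds, there is $q<1$ such that on $\mathcal D$
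$$\|\omega_z\|_*\le C,\qquad\|\omega_z\|_3\le q,\qquad{\rm tr}\,\omega_z\omega_{z'}=\tau(z,z')+O(N^{-\epsilon_0}).\tag{11}$$
Moreover, $\|\omega_z\|_2\le\tau_2({\rm Re}\,z)^{1/2}+O(N^{-\epsilon_0})$ in the half-plane, and $\|\omega_z\|_2\le\frac12$ for $|z|\ge\Lambda-1$.

### 5.3 The Mean

We prove Proposition 4. Let $c=\min(\epsilon_0/2,1/20)$ and $1\le t\le N^c$. Let $\Gamma$ and $\Gamma'$ be the positively oriented boundaries of
$$\{|z|\le\Lambda,\ {\rm Re}\,z\le-\Delta+2/t\}\qquad\text{and}\qquad\{|z|\le\Lambda,\ {\rm Re}\,z\le-\Delta-\eta\}.$$
The factor $|e^{(z+\Delta)t}|$ is at most $e^2$ on $\Gamma$ and at most $e^{-\eta t}$ on $\Gamma'$.

Since $\tau_2'(-\Delta)<0$, there is $c_0>0$ such that $\|\omega_z\|_2\le\theta:=e^{-c_0/t}$ within distance $1/t$ of $\Gamma$, with $\theta\ge\frac12$. There Lemma 1 applies to $\Psi_z/\theta$ with bounded $\kappa$.

*Step 1: locating the spectrum.* Let $n_0=\lfloor N^{1/3}\rfloor$. By subharmonicity and Lemma 1(b),
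$$\mathbb E_U\sup_{z\in\Gamma}\|(\mathcal U\Psi_z)^{n_0}\|_2^2\le Ct^2n_0^2N^2\theta^{2n_0}\le e^{-3N^{1/4}}.$$
So the event $\mathcal G$ that $\|(\mathcal U\Psi_z)^{n_0}\|_2\le e^{-N^{1/4}}$ on $\Gamma$ fails with probability at most $e^{-N^{1/4}}$. As $\Psi_z$ is analytic outside $\Gamma$ and vanishes at infinity, the maximum principle extends this bound to the exterior. By (10), on $\mathcal G$ every eigenvalue of $\mathcal L^0$ lies inside $\Gamma$. So does every eigenvalue of $\tilde{\mathcal L}$.

*Step 2: reduction to words of length at most $n_0$.* Define
$$X=e^{\Delta t}\big({\rm tr}K_t-1-|{\rm tr}\,e^{-tB}|^2\big),\qquad Y=t\oint_\Gamma\frac{dz}{2\pi i}\,e^{(z+\Delta)t}\sum_{n\le n_0}\frac{{\rm tr}(\mathcal U\Psi_z)^n}n .$$
On $\mathcal G$, $X$ is the integral over $\Gamma$ of $e^{(z+\Delta)t}/2\pi i$ times the logarithmic derivative of (10).

In the term $\hat S_N'/\hat S_N$ we move the contour to $\Gamma'$, which gives $O(e^{-\eta t})$. In the other term we integrate by parts and expand the logarithm. The powers $n>n_0$ contribute $O(tN^2e^{-N^{1/4}})$, by the bound on the spectral radius. Hence
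$$X=Y+O(e^{-\eta t})+O(N^{-1})\qquad\text{on }\mathcal G.\tag{12}$$
We always have $|X|\le3N^2e^{\Delta t}$, and Lemma 1(b) gives $\mathbb E_U|Y|^2\le N^C$. So $\mathcal G^c$ is negligible, and (12) also holds for the expectations over $U$.

*Step 3: summing the necklaces.* Lemma 1(a) gives, for $z\in\Gamma$ and $n\le n_0$,
$$\mathbb E_U\,{\rm tr}(\mathcal U\Psi_z)^n=\sum_{d\mid n}\varphi(d)\,({\rm tr}\,\omega_z^d)^{n/d}+O(n^3\theta^n/N).$$
The term $d=1$ vanishes by Lemma 4. The main term is at most $n\theta^n$, so its sum can be extended to all $n$ at negligible cost. This yields
$$\mathbb E_UY=-t\oint_\Gamma\frac{dz}{2\pi i}\,e^{(z+\Delta)t}\sum_{d\ge2}\frac{\varphi(d)}d\log(1-{\rm tr}\,\omega_z^d)+O(t^4/N).$$

For $d\ge3$, (11) gives $|{\rm tr}\,\omega_z^d|\le q^d$ throughout $\mathcal D$. Moving the contour to $\Gamma'$ bounds these terms together by $O(te^{-\eta t})$.

For $d=2$, put $f_N(z)=1-{\rm tr}\,\omega_z^2$. By (11) and Rouché's theorem, $f_N$ has exactly one zero $z_N=-\Delta+O(N^{-\epsilon_0})$ between $\Gamma'$ and $\Gamma$, and $f_N'/f_N$ is bounded on $\Gamma'$. After integration by parts, this term equals
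$$\frac12\oint_\Gamma\frac{dz}{2\pi i}\,e^{(z+\Delta)t}\frac{f_N'(z)}{f_N(z)}=\frac12e^{(z_N+\Delta)t}+O(e^{-\eta t}).$$
Altogether,
$$\mathbb E_UX=\tfrac12+O(te^{-\eta t})+O(tN^{-\epsilon_0})+O(t^4/N).$$
The event $\mathcal E^c$ contributes $O(N^2e^{\Delta t-N/C})$ to $\mathbb EX$. Halving $\eta$ gives the first assertion.

For (4), apply Lemma 5 with $\delta'$ close to $\delta$, depending on $\epsilon$. In the stated range,
$$\mathbb E\,|{\rm tr}\,e^{-tB}|^2\le CN^2\big(e^{-2\delta't}+e^{-N/C}\big)=o(e^{-\Delta t}).\tag{13}$$
This completes the proof. ∎

### 5.4 The Fluctuations

We prove Proposition 5. By (12) it suffices to treat $Y$, which is real because $\Gamma$ is symmetric under conjugation.

Apply Lemma 1(a) to $Y^k$, with $\chi$ having $k$ cycles of lengths $n_1,\dots,n_k\le n_0$. Since $|C(\chi)|\le k!\prod n_i$, the total error is $O_k(t^{2k+2}/N)=o(1)$.

An element of $C(\chi)$ permutes the cycles of $\chi$, and $Z(\sigma)$ factorizes over the orbits of this action. The main term is therefore a sum over set partitions of $\{1,\dots,k\}$, in which a block of size $j$ carries the factor
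$$\mathfrak c_j=t^j\oint_{\Gamma^j}\prod_{i=1}^j\frac{e^{(z_i+\Delta)t}\,dz_i}{2\pi i}\ \sum_{n\le n_0}n^{-j}\sum_\sigma Z(\sigma).$$
Here $\sigma$ runs over the $(j-1)!\,n^j$ elements of the centralizer that permute $j$ cycles of length $n$ transitively. The $i$-th cycle carries $\omega_{z_i}$. Thus the $\mathfrak c_j$ play the role of cumulants, and Section 5.3 shows that $\mathfrak c_1\to\frac12$.

Every cycle of such a $\sigma$ has length divisible by $j$. For $j\ge3$, (11) gives $|Z(\sigma)|\le q^{jn}$ on $\mathcal D^j$. Moving all contours to $\Gamma'$ shows that $\mathfrak c_j\to0$.

For $j=2$, the same argument removes all $\sigma$ except the $n$ involutions, each of which gives $({\rm tr}\,\omega_{z_1}\omega_{z_2})^n$. Replacing this by $\tau(z_1,z_2)^n$ costs $O(t^3N^{-\epsilon_0})$, and the sum can again be extended to all $n$. Now push the contours to large circles, where $\tau^n$ is a power series in $1/z_1,1/z_2$. The integral inverts the Laplace transform term by term, and we get
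$$\mathfrak c_2=t^2\sum_{n\ge1}\frac{\mathsf p^{*n}(t,t)}n+o(1).$$

Since $\Delta<2\delta$, the density $\mathsf p$ is bounded and decays exponentially. Let $\mathsf n$ be the centered Gaussian density with the same covariance. The weighted local limit theorem [17, Theorem 19.2] gives
$$n\,\mathsf p^{*n}(t,t)=\mathsf n(u_n,u_n)+O\big(n^{-1/2}(1+|u_n|)^{-3}\big),\qquad u_n=\frac{t-n\bar s}{\sqrt n}.$$
The error contributes $O(1)$ to $\mathfrak c_2$. The main term is a Riemann sum concentrated near $n=t/\bar s$, where the $u_n$ have spacing $\bar s^{3/2}t^{-1/2}$. Hence
$$\mathfrak c_2\sim\sqrt{\bar st}\int\mathsf n(u,u)\,du=\sqrt{\frac{\bar st}{2\pi v}}=\sqrt{\frac{\varrho t}{4\pi}} .$$
All moments of $Y/(\varrho t/4\pi)^{1/4}$ therefore converge to the standard Gaussian moments. This proves the limit law, and (13) gives the last assertion. ∎

To obtain the statement about the gap in Section 1.2, take $t=\log^2N$. With probability tending to one, Step 1 places the spectrum of $\mathcal L^0$ in ${\rm Re}\,z\le-\Delta+2/t$, and Proposition 5 gives $|{\rm tr}\,e^{t\mathcal L^0}|\ge e^{-\Delta t}$. The latter forces an eigenvalue with real part at least $-\Delta-2/\log N$.

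## 6. Conclusion

For Ginibre jump operators, the terms omitted by the non-crossing truncation sum to a trace formula in which a cyclic record of jumps interferes with its own rotations. With a GUE Hamiltonian, the trivial rotation supplies the steady state. The half-turn controls the approach to it, with an amplitude $1/2$ that is independent of the parameters.

Our results stop at a small power of $N$, and they concern traces only. They suggest, but do not prove, that the eigenvalues near $-\Delta$ have the local statistics of the real Ginibre edge. It would also be interesting to find the analogue of (3) for real jump operators, where reflections of a necklace should contribute along with its rotations.

## Appendix A. Proof of Lemma 1

For $\sigma,\pi\in S_n$, define
$$Z(\sigma,\pi)=\sum_{i,k}\prod_{p=1}^n(\omega_p)_{(i_p,k_p),(i_{\sigma(p)},k_{\pi(p)})},$$
so that $Z(\sigma,\sigma)=Z(\sigma)$. The Weingarten formula [18] expresses the expectation in (a) as
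$$\sum_{\sigma,\pi}N^n\,{\rm Wg}(\sigma^{-1}\chi^{-1}\pi\chi)\,Z(\sigma,\pi).\tag{14}$$
In the group algebra, $N^n{\rm Wg}=\prod_{j\le n}(1+J_j/N)^{-1}$, where the Jucys–Murphy element $J_j$ is a sum of $j-1$ transpositions [19]. Expanding gives, for $n^2\le N$,
$$\sum_{\xi\in S_n}\big|N^n{\rm Wg}(\xi)-\delta_{\xi,e}\big|\le n^2/N.\tag{15}$$

The key estimate is that, if $\sigma$ and $\pi$ differ at exactly $r$ points, then
$$|Z(\sigma,\pi)|\le(\kappa^2/\sqrt N)^r.\tag{16}$$

*Products.* First we show that $\|\omega Q\omega'\|_*\le\|\omega\|_*\|Q\|\,\|\omega'\|_*$. It suffices to treat atoms $\omega,\omega'$ and $\|Q\|\le1$. Note that a unit vector $|A\rangle$ has $\|A\|\le\sqrt N$.

- For two atoms of the first kind, the product is an atom times a scalar of modulus at most one.
- For one atom of each kind, the product is $|A\rangle\langle A'|$ or its adjoint, with $\|A\|\le N^{-3/2}$ and $\|A'\|\le1$.
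- For two atoms of the second kind, the product has trace norm at most $N^{-2}$. The singular value decomposition gives $\|\cdot\|_*\le N\|\cdot\|_1$.

*Reduction to atoms.* The arrows $p\to\sigma(p)$ at the points where $\sigma(p)=\pi(p)$ split $\{1,\dots,n\}$ into closed cycles and $r$ open paths. Along these arrows the Choi matrices are simply multiplied. A closed cycle gives a trace of modulus at most one. A path gives a matrix with $\|\cdot\|_*\le\kappa^2$.

Expand the path matrices in atoms. To prove (16), it remains to show that $r$ atoms, contracted by two permutations that differ at every point, give at most $N^{-r/2}$.

*Counting loops.* The entries of an atom are $N^{-1}A_{ik}\bar A'_{jl}$ or $N^{-2}A_{ij}A'_{kl}$. Call each of the two matrix factors a strand. Give a strand weight $\frac12$ in the first case and $1$ in the second. The contraction joins strands into loops. A loop is a trace of a product of contractions, so a loop of total weight $h$ contributes at most $N^{1-h}$.

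A strand of the first kind joins indices of the two different tensor factors, so each loop contains an even number of them. A loop made of just two such strands would force the permutations to agree at a point. Hence the only loops with $h<2$ are single strands of the second kind, and these contribute at most $1$.

The two strands of one atom cannot both close in this way, since both permutations would then fix that atom. So the loops with $h\ge2$ have total weight at least $r$. Each of them contributes at most $N^{-h/2}$, which proves (16).

*Part (a).* Put $\xi=\sigma^{-1}\chi^{-1}\pi\chi$ and $\xi'=\sigma^{-1}\pi$. These determine $\sigma^{-1}\chi\sigma$, so each pair $(\xi,\xi')$ arises from at most $|C(\chi)|$ pairs $(\sigma,\pi)$. The pair $(e,e)$ corresponds exactly to $\sigma=\pi\in C(\chi)$.

At most $n^r$ permutations $\xi'$ move exactly $r$ points. So the bounds (16), summed over $\xi'\ne e$, total at most $2\kappa^4n^2/N$. By (14) and (15), the error is at most
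$$|C(\chi)|\Big[\Big(1+\frac{n^2}N\Big)\Big(1+\frac{2\kappa^4n^2}N\Big)-1\Big]\le\frac{4\kappa^4n^2}N\,|C(\chi)| .$$

*Part (b).* Drop the leftmost $\mathcal U$, which is unitary, and call the remaining product $\Theta$. The operation $\Theta^\#_{jilk}=\overline{\Theta_{ijkl}}$ is multiplicative, fixes $\mathcal U$, and replaces a Choi matrix by its adjoint. Thus $\|\Theta\|_2^2=\sum\Theta_{ijkl}\Theta^\#_{jilk}$ involves $2n$ Choi matrices, labelled $1,\dots,n,1',\dots,n'$, and $2n-2$ copies of $\mathcal U$.

Its expectation has the form (14) on $S_{2n}$, with $\chi=(1\cdots n)(1'\cdots n')$ and two changes. The permutation $\sigma$ must exchange $n$ and $n'$, while $\pi$ must exchange $1$ and $1'$. Then $\xi$ fixes $n$ and $n'$, and the weight is $N^{2n}{\rm Wg}_{S_{2n-2}}(\xi)$, which is $N^2$ times the normalized Weingarten function. Since $|C(\chi)|=2n^2$, the same summation gives the bound $N^2\cdot2n^2\cdot\frac54\cdot\frac32\le4n^2N^2$. ∎

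## Appendix B. Proof of Lemma 5

Part (i) is the standard norm bound for Gaussian matrices. Below, we extend Lipschitz functions from the set (i) to all matrices and apply Gaussian concentration. If such a function is $\lambda$-Lipschitz in the Hilbert–Schmidt norm, it deviates by $u$ from its mean or median with probability at most $Ce^{-Nu^2/C\lambda^2}$.

For (ii), Lemma 2 provides $s_0$ with $\|e^{-s_0b}\|<\frac12e^{-\delta's_0}$. By Haagerup and Thorbjørnsen [20], the norm of any polynomial in independent GUE matrices converges almost surely to its norm in free semicircular variables. Write each $L_a$ as a combination of two GUE matrices and approximate the exponential by polynomials. This gives $\limsup\|e^{-s_0B}\|\le\|e^{-s_0b}\|$.

On the set (i), $\|e^{-s_0B}\|$ is Lipschitz with a constant independent of $N$. So it exceeds $e^{-\delta's_0}$ with probability at most $Ce^{-N/C}$. The semigroup property and $\|e^{-sB}\|\le1$ give (ii).

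For (iii), first let $Q$ be a word of length $k\le\log N$. Let $\varepsilon_g(k)$ count the pairings of genus $g$ on $k$ points. By Wick's theorem, $\mathbb E\,\overline{\rm tr}\,Q$ differs from its limit by at most
$$\sum_{g\ge1}\varepsilon_g(k)N^{-2g}\le\frac{k^2}{N^2}\sum_{g\ge0}\varepsilon_g(k)k^{-2g}\le\frac{C^k}{N^2},$$
because the last sum is the $k$-th moment of a $k\times k$ GUE matrix.

On the set (i), $\overline{\rm tr}\,Q$ is bounded by $3^k$ and has Lipschitz constant at most $k3^kN^{-1/2}$. Passing to a bounded Lipschitz extension changes its mean by at most $C^ke^{-N/C}$, by the Cauchy–Schwarz inequality. Concentration with $u=k3^kN^{-1/2}$, and a union bound over polynomially many words, prove (iii) for $k\le\log N$.

For $k>\log N$, the trivial bound $2\cdot3^k\le2(3e)^k/N$ suffices. ∎
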